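# Thinned Random Wavelet Features: Uniform Kernel Approximation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Random wavelet features approximate a non-stationary kernel by averaging over $D$ independently sampled wavelets. For bounded Lipschitz features on a compact subset of $\mathbb R^d$, Kumar and Chakraborty proved a uniform error of order $(\log D/D)^{1/2}$. Under the same assumptions, we give an unbiased sampler with uniform error of order $(\log D/D)^{1/2+1/d}$. For $d\ge3$ it retains their feature map and the law of each wavelet, and changes only the dependence between draws. With $r$ bounded derivatives, the rate becomes $(\log D/D)^{1/2+r/d}$. We also show that this rate is optimal, logarithm included: for one fixed mother wavelet, no selection and weighting of $D$ atoms from the sampling distribution does better in the worst case. The number of features needed for accuracy $\epsilon$ is therefore $\Theta(\epsilon^{-2d/(d+2r)}\log(1/\epsilon))$.

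## 1 Introduction

Signals such as speech and terrain behave differently in different places, and Gaussian process models for them need non-stationary kernels. Kumar and Chakraborty [1] build such kernels by averaging products of wavelets over random scales and shifts. Sampling $D$ wavelets gives an explicit map $z$, called Random Wavelet Features (RWF). Training costs grow at least quadratically in $D$, so the central question is how many features a given accuracy requires.

Their main result [1, Theorem 4.2] concerns wavelets bounded by $B$, a feature map with Lipschitz constant $L_z$, and a compact set $\mathcal M\subset\mathbb R^d$. It bounds the probability that the uniform error reaches $\epsilon$ by
$$2\Big(\frac{4\operatorname{diam}(\mathcal M)L_z}{\epsilon}\Big)^{2d}\exp\Big(-\frac{D\epsilon^2}{8B^2}\Big).$$
(The Hoeffding step in its proof gives $B^4$ in place of $B^2$, which does not affect the dependence on $D$.) This calls for order $\epsilon^{-2}\log(1/\epsilon)$ features. Chaining removes the logarithm. By the central limit theorem, however, no analysis of independent sampling can improve on $\epsilon^{-2}$ outside degenerate cases.

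In this work we determine what is possible without independence. We make three contributions.

1. We thin a pool of independent wavelets to an unbiased feature map of size $O(\epsilon^{-2d/(d+2)}\log(1/\epsilon))$, with no additional assumption. For one-dimensional signals, the exponent falls from $2$ to $2/3$. With $r$ bounded derivatives, the exponent is $2d/(d+2r)$.
2. We prove a lower bound of the same order for every $d$ and $r$. It covers all methods that take their atoms from the support of the sampling distribution, with arbitrary real weights.
3. For compactly supported wavelets, we show that a feature count linear in the number of finest-scale cells of the domain suffices.

### 1.1 Related Work

**Independent features.** Uniform bounds for random Fourier features are due to Rahimi and Recht [2], and Sriperumbudur and Szabó [3] obtained the sharp rate $D^{-1/2}$. Harris [4] treats Lipschitz nonlinearities at the rate of [2].

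**Smoothness in the parameter.** Quasi-Monte Carlo features [5, 6] reach errors near $1/D$ under conditions on mixed derivatives or variation in the sampled parameter. A Lipschitz wavelet need not satisfy these conditions. Building on Makovoz [7], Siegel and Xu [8] obtain the rate $D^{-1/2-r/m}$ in type-2 norms, for dictionaries parametrized with smoothness $r$ by a compact $m$-manifold. For scales and shifts, $m=d+1$. Our bound is in the uniform norm, has $d$ in place of $d+1$, and uses no regularity or compactness in the parameter.

**Discrepancy methods.** The closest methods are those of Matoušek [9] and Siegel [10], who sparsify zonoids and ReLU$^k$ networks by repeated partial colouring. We use their reduction scheme, including Siegel's treatment of unequal weights. Random signs make it unbiased, as in kernel thinning [11]. The estimates in [9, 10] rely on the geometry of half-spaces. Our new ingredient is a sharp estimate for products $\phi(x)\phi(y)$ of arbitrary Sobolev functions.

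**Mixed smoothness.** We group wavelet coefficients into hyperbolic layers, as is standard for mixed smoothness [12]. The lower bound uses the Riesz product of Halász [13], which Temlyakov [14] used to reprove Talagrand's small ball inequality [15]. It also uses the link between small balls and entropy due to Kuelbs and Li [16]; see [17] for recent progress. Entropy lower bounds for whole function-space balls do not give our result, because the kernels generated by one wavelet form a much smaller set.

## 2 Preliminaries and Background

### 2.1 Wavelet Kernels

A mother wavelet is a function $\psi:\mathbb R^d\to\mathbb R$ with zero mean and unit $L^2$ norm. For $\theta=(s,t)\in(0,\infty)\times\mathbb R^d$ and a probability measure $p$, put
$$\psi_\theta(x)=s^{-d/2}\psi\Big(\frac{x-t}{s}\Big),\qquad \Phi_\theta(x,y)=\psi_\theta(x)\psi_\theta(y),\qquad k_p=\int\Phi_\theta\,dp(\theta).$$
We write $\|F\|=\sup_{x,y\in\mathcal M}|F(x,y)|$, and $|v|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $r$.

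**Assumption $(H_r)$.** The wavelet is continuous, $r\ge1$ is an integer, and there are $B,\ell>0$ such that the weak derivatives satisfy
$$\|\partial^\alpha\psi_\theta\|_{L^\infty(\mathbb R^d)}\le B\ell^{-|\alpha|}\qquad(|\alpha|\le r,\ \theta\in\operatorname{supp}p).$$

The hypotheses of [1] give $(H_1)$ with $\ell=B/L_z$. Indeed, a Lipschitz bound on $z$ that holds for all draws holds for each atom.

Set $V=(1+\operatorname{diam}(\mathcal M)/\ell)^{2d}$ and define
$$\rho_V(n)=\begin{cases}\big(\log(eV/n)/n\big)^{1/2},&n\le V,\\[2pt] V^{r/d}\big(\log(en/V)/n\big)^{1/2+r/d},&n\ge V.\end{cases}$$
For $1\le n\le n'$, the definition gives
$$c\,(n/n')^{1/2+r/d}\le\frac{\rho_V(n')}{\rho_V(n)}\le C\,(n/n')^{1/2},\qquad \rho_V(n)\ge n^{-1/2-r/d}.\tag{2.1}$$

### 2.2 Partial Colouring and Gaussian Slabs

We use two published results.

**Partial colouring** (Lovett and Meka [18], in the deterministic form of [19, Theorem 1]). Let $v_1,\dots,v_m\in\mathbb R^n$ and $u^0\in[-1,1]^n$. Let $\gamma_i\ge0$ satisfy $\sum_i e^{-\gamma_i^2/16}\le n/32$. Then a polynomial-time algorithm finds $u\in[-1,1]^n$ with at least $n/2$ coordinates in $\{\pm1\}$ and
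$$\langle v_i,u-u^0\rangle\le C_0\gamma_i|v_i|\quad\text{for all }i,$$
where $C_0$ is an absolute constant.

**Šidák's inequality** [20]. The standard Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures.

## 3 Proposed Methodology

### 3.1 Thinned Sampling Strategy

We start from a large independent sample and repeatedly move weight within pairs of atoms. The transfers are chosen jointly, so that their effects on the kernel nearly cancel.

**Algorithm 1 (Thinned RWF).** The input is $\psi$, $p$, a budget $D$ and a pool size $N\ge D$.

1. Draw $\theta_1,\dots,\theta_N$ independently from $p$, with weights $w_i=1/N$. If $D<512$, keep the first $D$ atoms with weights $1/D$ and go to step 3.
2. While the number $n$ of atoms exceeds $D$:
   - Form $\lfloor n/4\rfloor$ disjoint pairs $(i,i')$ among the atoms of weight at most $2/n$.
   - By Lemma A.3, find one number $u_i\in[-1,1]$ per pair, at least half of them $\pm1$, such that $\sum u_i(w_i-w_{i'})=0$ and
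   $$\Big\|\sum u_i(w_i\Phi_{\theta_i}-w_{i'}\Phi_{\theta_{i'}})\Big\|\le CB^2\rho_V(n).\tag{3.1}$$
   - Draw a single fair sign $\sigma$. In every pair, multiply $w_i$ by $1+\sigma u_i$ and $w_{i'}$ by $1-\sigma u_i$. Delete the atoms of weight zero.
3. Output $z(x)=(\sqrt{w_i}\,\psi_{\theta_i}(x))_i$ and $\hat k(x,y)=z(x)^\top z(y)$.

**Equal-weight variant.** Suppose that $d>2r$ and that $N/D$ is a power of two. In each round, pair all the atoms, keep exactly one from each pair as described in Appendix A.4, and double its weight. List the $D$ survivors in uniformly random order. The output is then the map of [1],
$$z(x)=D^{-1/2}[\psi_{\theta_1}(x),\dots,\psi_{\theta_D}(x)]^\top.$$

### 3.2 Practical Considerations

**Computational complexity.** Thinning uses no training data, and the resulting features are used exactly as in [1]. For fixed $d$ and $r$, it takes a number of arithmetic operations polynomial in $N$ and $V$, given the Daubechies coefficients of the pool atoms up to level $O(\log N)$. We have not optimized this cost or the dependence of the constants on $d$.

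## 4 Theoretical Analysis

### 4.1 Unbiasedness

**Lemma 4.1 (Unbiasedness).** Under $(H_r)$, both variants return at most $D$ atoms, with positive weights summing to one, and $\mathbb E\sum_iw_i\delta_{\theta_i}=p$. Hence $\hat k$ is positive semidefinite and $\mathbb E\hat k=k_p$. In the equal-weight variant, each $\theta_i$ has law $p$.

(Proof in Appendix A.4.)

### 4.2 Uniform Convergence Guarantees

**Theorem 4.2 (Uniform convergence of thinned RWF).** Assume $(H_r)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\sup_{x,y\in\mathcal M}|z(x)^\top z(y)-k_p(x,y)|\le CB^2\left(\rho_V(D)+\sqrt{\frac{\log(eV/\delta)}{N}}\right).$$
If $d>2r$, the same holds for the equal-weight variant.

(Proof in Appendix A.4.)

Enlarging the pool makes the second term negligible without adding features. For a fixed wavelet, distribution and domain, the error is then $O((\log D/D)^{1/2+r/d})$. For every $N\ge D$, the bound is also at most $CB^2\sqrt{\log(eV/\delta)/D}$, the chaining bound for independent sampling. The proof applies to any measurable family of features satisfying $(H_r)$.

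### 4.3 Optimality

**Theorem 4.3 (Matching lower bound).** Let $d,r\ge1$, and let $\mathcal M$ have nonempty interior. There are a rapidly decaying mother wavelet $\psi$, with bounded derivatives up to order $r$, and a constant $c=c(d,r,\mathcal M)>0$ such that the following hold for every $D\ge1$, with
$$\epsilon_D=c\,\big(\log(eD)/D\big)^{1/2+r/d}.$$

1. There is a finitely supported $p$, with scales in $[1,2]$, such that
$$\Big\|k_p-\sum_{i=1}^Dw_i\Phi_{\theta_i}\Big\|>\epsilon_D\qquad\text{for all }\theta_i\in\operatorname{supp}p,\ w_i\in\mathbb R.$$
2. There is a $p$ with a smooth, compactly supported density and scales in $[1,2]$, for which the same inequality holds whenever all $w_i\ge0$.
3. Any set of functions that approximates, to within $\epsilon_D$, every $k_p$ with scales in $[1,2]$ has at least $e^D$ elements.

(Proof in Appendix B.)

The constants in $(H_r)$ are the same for all these measures. Thus the dependence on $D$ in Theorem 4.2 cannot be improved by importance sampling, stratification, or any other rule that selects and weights atoms of $p$.

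### 4.4 Sample Complexity Analysis

Let $0<\epsilon\le B^2$ and $\eta=B^4/(V\epsilon^2)$. Inverting Theorem 4.2 shows that error $\epsilon$ is attained with probability $1-\delta$ once
$$D\ge\begin{cases}CV\eta\log(e/\eta),&\eta\le1,\\ CV\eta^{d/(d+2r)}\log(e\eta),&\eta\ge1,\end{cases}\qquad N\ge\max\Big\{D,\ \frac{CB^4}{\epsilon^2}\log\frac{eV}{\delta}\Big\}.$$
The confidence level affects only the pool size. By Theorem 4.3, the worst-case number of atoms as $\epsilon\to0$ is
$$\Theta\big(\epsilon^{-2d/(d+2r)}\log(1/\epsilon)\big).$$
By part 3, any representation of these kernels, of whatever form, needs at least this order of bits.

Localization improves the dependence on the smallest scale.

**Corollary 4.4 (Compactly supported wavelets).** Let $\psi$ be supported in $[-1,1]^d$, with derivatives of order $0,\dots,r$ bounded by $A$. Let $p=p_s\otimes p_t$, where $p_s$ is supported in $[s_{\min},R]$, $R\ge\operatorname{diam}\mathcal M$, and $p_t$ has a density bounded by $P$. For every integer $m\ge1$, some positive combination $\hat k$ of at most $Cm(R/s_{\min})^d$ kernels $\Phi_\theta$ satisfies
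$$\|\hat k-k_p\|\le CA^2P\,\big(\log(em)/m\big)^{1/2+r/d}.$$

(Proof in Appendix A.5.)

## 5 Conclusion

Boundedness and Lipschitz continuity are enough for unbiased wavelet features to beat the Monte Carlo rate by a power of $D$. The exact worst-case rate for selecting atoms is $(\log D/D)^{1/2+1/d}$, and each further derivative adds $1/d$ to the exponent. Particular wavelets, such as analytic ones, may allow faster rates. We leave open whether atoms outside $\operatorname{supp}p$ can improve the rate, and whether thinning can be done in nearly linear time.

## Appendix A. Proofs of the Upper Bounds

### A.1 Wavelet Preliminaries

By rescaling the atoms and the variable, assume $B=\ell=1$. All atoms then lie in the set $\mathcal F$ of continuous functions whose derivatives of order $0,\dots,r$ are bounded by $1$. The set $\mathcal M$ lies in a cube of volume $\sqrt V\ge1$. Let $\chi$ be a smooth cutoff that equals $1$ on this cube, is supported within distance $1$ of it, and has derivatives up to order $r$ bounded by $C$.

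Fix a compactly supported tensor Daubechies basis of class $C^{r+1}$, with the scaling functions included in level $0$. It is unrelated to $\psi$. For $\phi\in\mathcal F$, write
$$\chi\phi=\sum_{j\ge0}2^{-jr}\sum_{\lambda\in\Lambda_j}a_\lambda(\phi)\,b_\lambda.$$
Here $\|b_\lambda\|_\infty=1$, and $b_\lambda$ is supported in a closed cube $U_\lambda$ whose side is a fixed multiple of $2^{-j}$. The set $\Lambda_j$ contains only the indices whose cube meets $\operatorname{supp}\chi$. We use two standard facts.

**(W1)** We have $|\Lambda_j|\le C\sqrt V\,2^{jd}$ and $|a_\lambda(\phi)|\le C$. Each point lies in at most $C$ cubes of each level. In particular, the series converges uniformly.

**(W2)** For $2\le q<\infty$,
$$\int\Big(\sum_\lambda a_\lambda(\phi)^2\mathbf 1_{3U_\lambda}\Big)^{q/2}\le C_q\|\chi\phi\|_{W^{r,q}}^q\le C_q'\sqrt V.$$

Fact (W2) is the wavelet characterization of Sobolev spaces [21, Chapter 6]. The Fefferman–Stein maximal inequality [22] allows the dyadic cubes in that characterization to be enlarged to the concentric triples $3U_\lambda$.

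Define the $m$-th layer and its size parameter by
$$\mathcal L_m=\bigcup_{j+j'=m}\Lambda_j\times\Lambda_{j'},\qquad M_m=V(m+1)2^{md}.$$
Then $|\mathcal L_m|\le CM_m$. Let $\mathcal L_m(x,y)$ consist of the pairs $(\lambda,\lambda')\in\mathcal L_m$ with $x\in U_\lambda$ and $y\in U_{\lambda'}$. It has at most $C(m+1)$ elements.

Given $\phi_1,\dots,\phi_n\in\mathcal F$ and $\nu=(\lambda,\lambda')$, put $v_\nu=(a_\lambda(\phi_i)a_{\lambda'}(\phi_i))_{i\le n}$. For $u\in\mathbb R^n$ and $x,y\in\mathcal M$,
$$\Big|\sum_iu_i\phi_i(x)\phi_i(y)\Big|\le\sum_{m\ge0}2^{-mr}\sum_{\nu\in\mathcal L_m(x,y)}|\langle u,v_\nu\rangle|.\tag{A.1}$$
By (W2) with $q=2$, we have $\sum_j2^{-jd}\sum_{\lambda\in\Lambda_j}a_\lambda(\phi_i)^2\le C\sqrt V$. Squaring this and summing over $i$ gives
$$\sum_{\nu\in\mathcal L_m}|v_\nu|^2\le CnV2^{md}=CM_m\frac n{m+1}.\tag{A.2}$$

### A.2 Splitting a Layer

The following stopping-time argument turns the average bound (A.2) into a pointwise bound, up to a small remainder.

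**Lemma A.1.** For $m\ge0$ and $\tau\ge1$, there is a decomposition $v_\nu=v_\nu'+v_\nu''$, $\nu\in\mathcal L_m$, such that for all $x,y$ and all $q>0$,
$$\sum_{\nu\in\mathcal L_m(x,y)}|v'_\nu|^2\le n\tau^4,\qquad\sum_{\nu\in\mathcal L_m}|v''_\nu|^2\le C_q\tau^{-q}M_m\frac n{m+1}.$$

*Proof.* Fix $i$ and consider only indices of level at most $m$. Write $a_\lambda=a_\lambda(\phi_i)$ and $S^2=\sum_\lambda a_\lambda^2\mathbf 1_{3U_\lambda}$. Call $\lambda$ good for $i$ if $S\le\tau$ at some point of $U_\lambda$, and bad otherwise.

Given $x$, let $\lambda^*$ have the highest level among the good indices whose cube contains $x$, if there are any. Then $U_{\lambda^*}\subset3U_\lambda$ for each of these indices $\lambda$. Evaluating $S$ at a point of $U_{\lambda^*}$ where $S\le\tau$ gives
$$\sum_{\lambda\text{ good},\ x\in U_\lambda}a_\lambda^2\le\tau^2.$$
Every bad cube lies in $\{S>\tau\}$, so (W2) gives
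$$\sum_{\lambda\text{ bad}}a_\lambda^2|U_\lambda|\le\int_{S>\tau}S^2\le\tau^{-q}\int S^{q+2}\le C_q\tau^{-q}\sqrt V.$$

Assign the $i$-th coordinate of $v_{(\lambda,\lambda')}$ to $v'$ if both indices are good for $i$, and to $v''$ otherwise. The first claim follows by multiplying the good bounds at $x$ and $y$ and summing over $i$. The second follows as in (A.2), with one of the two factors restricted to bad indices. ∎

### A.3 Balancing Rank-One Kernels

A slab of width $\gamma>0$ is a set $\{u:|\langle u,v\rangle|\le\gamma|v|\}$ with $v\ne0$. Constraints with $v=0$ are omitted. With $g$ standard normal, define
$$\operatorname{cost}(\gamma)=\max\{e^{-\gamma^2/16},\,-\log\Pr(|g|\le\gamma)\}.$$
The cost is logarithmic at zero and has Gaussian decay. Thus $\operatorname{cost}(\gamma)\le C_q\gamma^{-q}$ for all $\gamma,q>0$, and $\operatorname{cost}(\gamma)\le Ce^{-\gamma^2/16}$ for $\gamma\ge1$.

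**Lemma A.2.** For $\phi_1,\dots,\phi_n\in\mathcal F$, there are polynomially many (in $n$ and $V$) slabs, of total cost at most $n/256$, on whose intersection
$$\Big\|\sum_iu_i\,\phi_i\otimes\phi_i\Big\|\le Cn\rho_V(n).$$

*Proof.* We bound the contribution of each layer to (A.1).

**(i) The tail.** Impose $|u_i|\le C$ for every $i$, with $C$ large enough that these slabs cost at most $n/512$. Layer $m$ then contributes at most $Cn(m+1)2^{-mr}$. By (2.1), the layers beyond a suitable $m_1=O(\log(en))$ contribute at most $Cn\rho_V(n)$ in total.

For the layers $m\le m_1$ we add slabs depending on a large constant $\kappa$. We show that their total cost divided by $n$ tends to zero as $\kappa\to\infty$, uniformly in $n$ and $V$. We then fix $\kappa$ so that this cost is at most $n/512$.

**(ii) The case $n<V$.** Give each $v_\nu$ in layer $m$ the width $\gamma_m=\kappa\sqrt{m+\log(eV/n)}$. For large $\kappa$, the cost is at most
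$$C\sum_mV(m+1)2^{md}e^{-\kappa^2m/16}\Big(\frac n{eV}\Big)^{\kappa^2/16}\le Cne^{-\kappa^2/16}.$$
Since $|v_\nu|\le C\sqrt n$, the contribution is at most $C\sqrt n\sum_m(m+1)2^{-mr}\gamma_m\le C\kappa\,n\rho_V(n)$.

For the rest of the proof let $n\ge V$, and let $J$ be the largest integer with $M_J\le n$. Then $M_J\asymp n$ and $J+1\asymp\log(en/V)$, so
$$\Delta:=2^{-Jr}\sqrt{n(J+1)}\le Cn\rho_V(n).$$

**(iii) Layers $m=J-h$, with $h\ge0$.** Put $T=\kappa2^{-2rh}$ and impose
$$|\langle u,v_\nu\rangle|\le T\sqrt{n/(m+1)}\qquad(\nu\in\mathcal L_m).$$
By (A.2), the widths satisfy $\sum_\nu\gamma_\nu^{-2}\le CM_mT^{-2}$. Take $q=\min\{2,d/(4r)\}$. Hölder's inequality and $M_m\le n2^{-dh}$ bound the cost by
$$C\sum_\nu\gamma_\nu^{-q}\le CM_mT^{-q}\le Cn\kappa^{-q}2^{-dh/2}.$$
The layer contributes at most $C2^{-mr}T\sqrt{n(m+1)}\le C\kappa2^{-rh}\Delta$.

**(iv) Layers $m=J+h$, with $h\ge1$.** Apply Lemma A.1 with $\tau=\kappa2^{rh/6}$ and impose
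$$|\langle u,v'_\nu\rangle|\le\tau|v'_\nu|,\qquad|\langle u,v''_\nu\rangle|\le\sqrt{n/(m+1)}.$$
Take $q=6(d+1)/r$. The first family costs at most $CM_m\tau^{-q}$. So does the second, by $\operatorname{cost}(\gamma)\le C\gamma^{-2}$ and Lemma A.1. Since $M_m\le n(h+1)2^{dh}$, the cost is at most $Cn\kappa^{-q}(h+1)2^{-h}$.

By Cauchy–Schwarz and Lemma A.1, the layer contributes at most
$$C2^{-mr}\sqrt{n(m+1)}\,(\tau^3+1)\le C\kappa^3\sqrt{h+1}\,2^{-rh/2}\Delta.$$
Summing the costs and contributions in (iii) and (iv) over $h$ proves the lemma. ∎

**Lemma A.3.** Let $n\ge128$, let $\phi_i,\phi_i'\in\mathcal F$ for $i\le n$, and let $v_0\in\mathbb R^n$ and $u^0\in[-1,1]^n$. One can compute $u\in[-1,1]^n$, with at least $n/2$ coordinates in $\{\pm1\}$, such that $\langle v_0,u-u^0\rangle=0$ and
$$\Big\|\sum_i(u_i-u_i^0)(\phi_i\otimes\phi_i-\phi_i'\otimes\phi_i')\Big\|\le Cn\rho_V(n).$$

*Proof.* Take the slabs of Lemma A.2 for both families, each written as two one-sided constraints. Add the vectors $\pm v_0$ with width zero. The sum of $e^{-\gamma^2/16}$ is at most $4n/256+2\le n/32$. Partial colouring gives $u$ such that $(u-u^0)/C_0$ satisfies every constraint. Now apply Lemma A.2 to each family. ∎

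### A.4 Proof of Lemma 4.1 and Theorem 4.2

If $D<512$, the estimator is an independent average with error at most $2\le C\rho_V(D)$, and both statements hold. Assume $D\ge512$.

**(i) The pool.** Let $k_N$ be the empirical kernel of the pool, and expand $k_N-k_p$ as in (A.1). Each coefficient is an average of $N$ independent, centred variables bounded by $C$. Hoeffding's maximal inequality gives
$$\mathbb E\|k_N-k_p\|\le C\sum_m(m+1)2^{-mr}\sqrt{\frac{\log(2|\mathcal L_m|)}N}\le C\sqrt{\frac{\log(eV)}N}.$$
Changing one draw changes the norm by at most $2/N$. By McDiarmid's inequality, $\|k_N-k_p\|\le C\sqrt{\log(eV/\delta)/N}$ with probability at least $1-\delta$.

**(ii) A weighted round.** The weights sum to one, so at least $n/2$ of them are at most $2/n$, and the pairs exist. Apply Lemma A.3 to the $\lfloor n/4\rfloor\ge128$ pairs, with
$$\phi_i=\sqrt{nw_i/2}\,\psi_{\theta_i},\quad\phi'_i=\sqrt{nw_{i'}/2}\,\psi_{\theta_{i'}},\quad v_0=(w_i-w_{i'})_i,\quad u^0=0.$$
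Together with (2.1), this gives (3.1).

The update preserves nonnegativity and total mass. Since $\sigma$ is fair, it also preserves each weight in conditional expectation. For either sign, every pair with $u_i=\pm1$ loses an atom. Hence at least $\lfloor n/4\rfloor/2\ge n/10$ atoms are removed.

**(iii) An equal-weight round.** Let $d>2r$, and pair all $n$ atoms. Starting from $u=0$, apply Lemma A.3 repeatedly to the coordinates that are not yet $\pm1$. When fewer than $128$ remain, round them arbitrarily, which adds error at most $C\le Cn\rho_V(n)$.

The $h$-th application involves $n_h\le2^{-h}n$ coordinates. By (2.1), it adds error at most
$$Cn_h\rho_V(n_h)\le C2^{-h(1/2-r/d)}n\rho_V(n).$$
These errors are summable, so we obtain signs with $\|\sum u_i(\Phi_{\theta_i}-\Phi_{\theta_{i'}})\|\le Cn\rho_V(n)$.

Draw a fair sign $\sigma$. Keep $i$ if $\sigma u_i=1$, and keep $i'$ otherwise. The kernel changes by $(\sigma/n)\sum u_i(\Phi_{\theta_i}-\Phi_{\theta_{i'}})$, which has norm at most $C\rho_V(n)$. Each weight is again preserved in conditional expectation.

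**(iv) Summation.** In both variants, the sizes $n$ at the start of the rounds exceed $D$ and shrink by a factor of at least $10/9$ per round. By (2.1), $\|\hat k-k_N\|\le C\rho_V(D)$ always. With (i), this proves Theorem 4.2.

The weights form a martingale with a bounded number of steps. The expected output measure is therefore the expected empirical measure of the pool, which is $p$. With equal weights and uniformly random order, this expectation is also the law of each $\theta_i$. ∎

### A.5 Proof of Corollary 4.4

Put $s_j=2^js_{\min}$ and $\pi_j=p_s([s_j,2s_j))$. Partition the parameters into cells $[s_j,2s_j)\times Q$, where $Q$ runs over a grid of cubes of side $s_j$. Such a cell has mass at most $\pi_jPs_j^d$, and its atoms are supported in the closed cube $5Q$. Only $\sum_{s_j\le R}C(R/s_j)^d\le C(R/s_{\min})^d$ cells of positive mass have $5Q\cap\mathcal M\ne\emptyset$.

Apply Theorem 4.2 to the conditional law on each of these cells, with domain $5Q$, $B=As_j^{-d/2}$ and $\ell=s_j$. Here $V\le C$. With a large pool, we obtain $m$ atoms with error at most $CA^2s_j^{-d}\rho_1(m)$, and this error vanishes outside $5Q\times5Q$.

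Add these approximations, weighted by the cell masses. Each point lies in at most $C$ cubes $5Q$ per level, so the total error is at most $C\sum_j\pi_jPA^2\rho_1(m)=CPA^2\rho_1(m)$. ∎

## Appendix B. Proof of Theorem 4.3

**Outline.** We first construct a block whose dilates and translates have many well-separated products. We then place such blocks side by side to form $\psi$. A Riesz product shows that the errors of logarithmically many blocks add up, and a volume argument finishes the proof.

It suffices to treat $\mathcal M=[0,11]^d$. Indeed, any set with nonempty interior contains a cube $x_0+\varsigma[0,11]^d$, and we may replace $\psi$ by $\varsigma^{-d/2}\psi(\cdot/\varsigma)$ and $t$ by $x_0+\varsigma t$.

Let $\mathbf e$ be the first coordinate vector, and put $X=[0,1)^d$ and $Y=X+10\mathbf e$. For a dyadic cube $I$, let $h_I$ equal $-1$ and $+1$ on the lower and upper halves of $I$ in the first coordinate, and $0$ elsewhere. A cube of level $j$ has side $2^{-j}$.

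### B.1 One Block

Fix an odd function $\omega\in C_c^\infty((-3,3)^d)$ with $\sum_{\zeta\in\mathbb Z^d}|\omega(z-\zeta)|\le1$, and with $\omega(z)=\omega_0z_1$ on $[-2,2]^d$ for some $\omega_0>0$. For levels $j,l\ge3$ and signs $\xi_\zeta,\tilde\xi_\zeta$, define
$$f(z)=\sum_\zeta\xi_\zeta\,\omega(2^jz-\zeta),\qquad\tilde f(z)=\sum_\zeta\tilde\xi_\zeta\,\omega(2^lz-\zeta).$$
The first sum contains the terms whose support meets $[0,2]^d$. The second contains those whose support meets $[5,12]\times[0,2]^{d-1}$.

Both functions have mean zero and are bounded by $1$. Their supports lie in $(-1,3)^d$ and $(4,13)\times(-1,3)^{d-1}$, respectively.

Give $\Omega=[\frac12,1]\times[0,1]^d$ the uniform probability measure. For $\vartheta=(a,b)\in\Omega$, a cube $I\subset X$ of level $j$ and a cube $\tilde I\subset Y$ of level $l$, put
$$c_I(\vartheta)=\frac1{|I|}\int f(ax+b)h_I(x)\,dx,\qquad\tilde c_{\tilde I}(\vartheta)=\frac1{|\tilde I|}\int\tilde f(ay+b)h_{\tilde I}(y)\,dy.$$
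Let $M=2^{(j+l)d}$, and let $H(\vartheta)\in[-1,1]^M$ be the vector of all products $c_I(\vartheta)\tilde c_{\tilde I}(\vartheta)$.

**Lemma B.1.** There is $c_1=c_1(d)>0$ with the following property. If $l\ge3$, $j\ge2dl$ and $n=\lceil c_1M\rceil$, then there are signs and points $\vartheta_1,\dots,\vartheta_n\in\Omega$ such that $[H(\vartheta_1),\dots,H(\vartheta_n)]$ has an $n\times n$ minor of absolute value at least $(c\sqrt n)^n$.

*Proof.* Choose all signs independently and uniformly, and let $\Sigma=\mathbb E_\vartheta HH^\top$.

**(i) Trace.** Let $x_I$ be the lower corner of $I$, and put $z_I=2^j(ax_I+b)$. Then
$$c_I(\vartheta)=\sum_\zeta\xi_\zeta\int_Xh_X(v)\,\omega(z_I-\zeta+av)\,dv.$$
Only signs with $|\zeta-z_I|_\infty\le4$ occur. The points $z_I$ lie on a grid of spacing $a\ge\frac12$, so each sign occurs for at most $C$ cubes.

The coefficient at $\zeta=\lfloor z_I\rfloor$ is $\omega_0a/4$. Hence $\mathbb E_\xi c_I^2\ge(\omega_0/8)^2$, and the same holds for $\tilde c_{\tilde I}$. Thus $\mathbb E\operatorname{tr}\Sigma\ge4c_2M$ for some $c_2>0$. Since $\operatorname{tr}\Sigma\le M$ always, we have $\operatorname{tr}\Sigma\ge2c_2M$ with probability at least $2c_2$.

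**(ii) Frobenius norm.** For independent $\vartheta,\vartheta'$, put $\Gamma=\sum_Ic_I(\vartheta)c_I(\vartheta')$, and define $\tilde\Gamma$ likewise. Then $\|\Sigma\|_F^2=\mathbb E_{\vartheta,\vartheta'}\Gamma^2\tilde\Gamma^2$.

Fix $\vartheta,\vartheta'$. Each term of $\Gamma$ is bounded by $1$ and shares signs with at most $C$ other terms, so $\operatorname{Var}_\xi\Gamma\le C2^{jd}$. The term indexed by $I$ has mean zero unless
$$|(a-a')x_I+b-b'|_\infty\le8\cdot2^{-j}.\tag{B.1}$$
If $Z$ counts the cubes satisfying (B.1), then $\mathbb E_\xi\Gamma^2\le C2^{jd}+Z^2$.

If $I_1$ and $I_2$ both satisfy (B.1), then $|a-a'|\,|x_{I_1}-x_{I_2}|_\infty\le16\cdot2^{-j}$. Given $a,a'$, condition (B.1) for $I_1$ has probability at most $C2^{-jd}$. Summing over $I_1$ and over $\zeta=2^j(x_{I_1}-x_{I_2})$ gives
$$\mathbb EZ^2\le C\sum_{|\zeta|_\infty\le2^j}\frac1{1+|\zeta|_\infty}\le Cj2^{j(d-1)}.$$
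The corresponding count for $\tilde\Gamma$ satisfies $\mathbb E\tilde Z^2\le Cl2^{l(d-1)}\le C2^{ld}$ and $\tilde Z\le2^{ld}$. The two families of signs are independent, so
$$\mathbb E\|\Sigma\|_F^2\le\mathbb E\big[(C2^{jd}+Z^2)(C2^{ld}+\tilde Z^2)\big]\le CM+Cj2^{j(d-1)}2^{2ld}\le CM.$$
The last step uses $j2^{ld-j}\le j2^{-j/2}\le C$.

**(iii) A large minor.** By (i), (ii) and Markov's inequality, we can fix signs with $\operatorname{tr}\Sigma\ge2c_2M$ and $\|\Sigma\|_F^2\le CM$. The eigenvalues that are at least $c_2$ sum to at least $c_2M$. By Cauchy–Schwarz there are at least $c_1M$ of them, which defines $c_1$.

The principal $n\times n$ minors of $\Sigma$ sum to the $n$-th elementary symmetric function of its eigenvalues, which is at least $c_2^n$. Hence some index set $\mathcal T$ of size $n$ has $\det\Sigma_{\mathcal T}\ge2^{-M}c_2^n\ge c^n$. For independent $\vartheta_i$, expanding the determinant gives
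$$\mathbb E\det[H_{\mathcal T}(\vartheta_1),\dots,H_{\mathcal T}(\vartheta_n)]^2=n!\det\Sigma_{\mathcal T}.$$
The lemma follows from $n!\ge(n/e)^n$. ∎

### B.2 The Mother Wavelet

Let $K\ge3$ be an integer, to be fixed in B.3. Until then, no constant depends on $K$. For $J\ge J_0=(4d+2)K$, put $G=\lfloor J/J_0\rfloor$ and
$$l_\beta=\Big\lfloor\frac J{2d+1}\Big\rfloor-K(\beta-1),\qquad j_\beta=J-l_\beta\qquad(1\le\beta\le G).$$
Then $l_\beta\ge J/(4d+2)\ge3$ and $j_\beta\ge2dl_\beta$. Take $f_{J,\beta}$ and $\tilde f_{J,\beta}$ from Lemma B.1 at these levels, and define
$$F_{J,\beta}=2^{-j_\beta r}f_{J,\beta}+2^{-l_\beta r}\tilde f_{J,\beta},\qquad\psi=\sum_{J\ge J_0}\sum_{\beta=1}^{G}F_{J,\beta}\big(\cdot-20(J^2+\beta)\mathbf e\big).$$

The summands have disjoint supports, mean zero, and derivatives up to order $r$ bounded by $C$. Also $|F_{J,\beta}|\le2^{-rJ/(4d+2)}$. Thus $\psi$ decays faster than every power and has mean zero. Normalizing its $L^2$ norm multiplies all errors by one fixed constant, so we omit that factor. Atoms with scales in $[1,2]$ satisfy $(H_r)$ with $B=C$ and $\ell=1$.

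Fix $J$ and drop it from the subscripts. Put $M=2^{Jd}$, $n=\lceil c_1M\rceil$ and $N=Gn$. To each point $(a,b)=(a_{\beta i},b_{\beta i})$ supplied by Lemma B.1, associate
$$\theta_{\beta i}=\big(1/a,\ -(b+20(J^2+\beta)\mathbf e)/a\big).$$
On $\mathcal M$, this atom equals $a^{d/2}F_\beta(ax+b)$. For $u\in\mathbb R^N$, let $Tu=\sum_{\beta,i}u_{\beta i}\Phi_{\theta_{\beta i}}$. On $X\times Y$ we have
$$Tu=2^{-Jr}\sum_\beta E_\beta,\qquad E_\beta(x,y)=\sum_iu_{\beta i}\,a_{\beta i}^d\,f_\beta(a_{\beta i}x+b_{\beta i})\,\tilde f_\beta(a_{\beta i}y+b_{\beta i}).$$

### B.3 Adding the Errors of the Blocks

For a nonempty set $\mathcal S\subset\{1,\dots,G\}$, let $\mathcal R_{\mathcal S}$ be the partition of $X\times Y$ into boxes $R=I\times\tilde I$ of levels $(j_{\max\mathcal S},l_{\min\mathcal S})$. Write $h_R=h_I\otimes h_{\tilde I}$ and $[F]_{\mathcal S}=\sum_{R\in\mathcal R_{\mathcal S}}|\int Fh_R|$. Define two seminorms on $\mathbb R^N$:
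$$\mathcal A(u)=\sum_\beta[E_\beta]_{\{\beta\}},\qquad\mathcal N(u)=\sum_\beta\ \sum_{\mathcal S\ne\emptyset,\{\beta\}}[E_\beta]_{\mathcal S}.$$

**(i) Riesz product.** Choose $\varrho_\beta=\sum_{R\in\mathcal R_{\{\beta\}}}\pm h_R$ with $\int E_\beta\varrho_\beta=[E_\beta]_{\{\beta\}}$. Each $h_I$ is constant on smaller dyadic cubes. Moreover, $j_\beta$ is strictly increasing and $l_\beta$ is strictly decreasing. Therefore $\prod_{\beta\in\mathcal S}\varrho_\beta$ has the form $\sum_{R\in\mathcal R_{\mathcal S}}\pm h_R$, and its integral is zero.

It follows that $\Psi=\prod_\beta(1+\varrho_\beta)$ is nonnegative with integral $1$ on $X\times Y$, so $\|\Psi-1\|_{L^1(X\times Y)}\le2$. Integrating $\sum_\beta E_\beta$ against $\Psi-1$ gives
$$\mathcal A(u)\le\mathcal N(u)+2^{Jr+1}\|Tu\|.\tag{B.2}$$

**(ii) The main term.** By Lemma B.1 and $a\ge\frac12$, we have $\mathcal A(u)\ge M^{-1}\|Wu\|_1$ for a block diagonal $N\times N$ matrix $W$ with $|\det W|\ge(c\sqrt n)^N$. Since $GM\le N/c_1$, for every $\tau>0$,
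$$\operatorname{vol}\{\mathcal A\le\tau G\sqrt n\}\le\frac{(2\tau GM\sqrt n)^N}{N!\,(c\sqrt n)^N}\le(C\tau)^N.\tag{B.3}$$
Fix $\tau$, independently of $K$, so that the right side is at most $e^{-4N}$.

**(iii) The cross terms.** The function $f_\beta(a\,\cdot+b)$ is bounded by $1$ and has Lipschitz constant at most $C2^{j_\beta}$. Its average against $h_I$ on a cube of level $j$ is therefore at most $C2^{-(j-j_\beta)_+}$ in absolute value. The analogous bound holds for $\tilde f_\beta$.

Let $m=\max_{\beta'\in\mathcal S}|\beta'-\beta|$. For $R\in\mathcal R_{\mathcal S}$, the coefficient of each $u_{\beta i}$ in $|R|^{-1}\int E_\beta h_R$ is bounded in absolute value by
$$C2^{-K[(\max\mathcal S-\beta)_++(\beta-\min\mathcal S)_+]}\le C2^{-Km}.$$
For each $\beta$, at most $2^{2m+1}$ sets have a given value of $m$, and $m\ge1$ when $\mathcal S\ne\{\beta\}$. For a standard Gaussian vector $\mathbf g\in\mathbb R^N$, it follows that
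$$\mathbb E\mathcal N(\mathbf g)\le CG\sqrt n\sum_{m\ge1}2^{(2-K)m}\le C2^{-K}G\sqrt n.$$
Now fix $K$ so large that
$$\mathbb E\mathcal N(\mathbf g)\le\tau G\sqrt n/16.\tag{B.4}$$
This choice does not depend on $J$, and it fixes $\psi$.

### B.4 The Volume Argument

We use a standard covering estimate, as in [16].

**Lemma B.2.** Let $\mathsf q$ be a seminorm on $\mathbb R^N$, and let $\Delta>0$ satisfy $\Pr(\mathsf q(\mathbf g)\le\Delta)\ge e^{-N}$. Then $[-1,1]^N$ is covered by at most $e^{3N/2}$ sets of $\mathsf q$-diameter at most $4\Delta$.

*Proof.* Take a maximal subset of the cube whose pairwise $\mathsf q$-distances exceed $2\Delta$. The $\mathsf q$-balls of radius $\Delta$ around its points $u$ are disjoint. By symmetry and Jensen's inequality, each has Gaussian measure at least $e^{-|u|^2/2}e^{-N}\ge e^{-3N/2}$. The balls of radius $2\Delta$ cover the cube. ∎

**(i) A family of kernels.** For $u\in[-1,1]^N$, let $p_u$ give mass $(1+u_{\beta i})/(2N)$ to $\theta_{\beta i}$. Place the remaining mass at $(1,20\mathbf e)$, near which all atoms vanish on $\mathcal M$. Writing $k_u=k_{p_u}$, we have $k_u-k_{u'}=T(u-u')/(2N)$. Put
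$$\epsilon=\frac{\tau\,2^{-Jr}}{32\sqrt n}.$$
Since $n\asymp2^{Jd}$ and $G\asymp J\asymp\log(eN)$, we have $\epsilon\asymp\rho_1(N)$.

Call $U\subset[-1,1]^N$ *small* if $\|k_u-k_{u'}\|\le4\epsilon$ for all $u,u'\in U$. By (B.4), Markov's inequality and Lemma B.2, a small set splits into at most $e^{3N/2}$ pieces of $\mathcal N$-diameter at most $\tau G\sqrt n/2$. By (B.2), each piece has $\mathcal A$-diameter at most
$$\tau G\sqrt n/2+16\cdot2^{Jr}N\epsilon=\tau G\sqrt n.$$
Therefore (B.3) shows that
$$\text{every small set has outer volume at most }e^{-5N/2}.\tag{B.5}$$

**(ii) Proof of part 1.** Lemma A.2 and Šidák's inequality give $\Pr(\|T\mathbf g\|\le CN\rho_1(N))\ge e^{-N/256}$. By Lemma B.2, the cube is covered by at most $e^{3N/2}$ sets on each of which $\|k_u-k_{u'}\|\le C_1\epsilon$.

Suppose that every $k_u$ is within $\epsilon$ of a real combination of at most $D$ of the $\Phi_{\theta_{\beta i}}$. Subdivide each covering set according to which atoms are used, which gives at most $2^N$ possibilities. Within one subdivision, the approximants form a set of diameter at most $(C_1+2)\epsilon$ in a normed space of dimension at most $D$. They are covered by $C_2^D$ balls of radius $\epsilon$, where $C_2=2C_1+5$.

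The vectors $u$ whose approximants lie in one such ball form a small set. By (B.5),
$$2^N\le e^{3N/2}\cdot2^N\cdot C_2^D\cdot e^{-5N/2},\qquad\text{so}\qquad N\le D\log C_2.$$

Given $D$, choose the least $J\ge J_0$ for which $N>D\log C_2$. Then some $k_u$ has no $D$-term approximation within $\epsilon$. Increasing $J$ by one changes $N$ by a bounded factor, so $D<N\le CD$. By (2.1), $\epsilon\ge c\rho_1(D)$. This proves part 1.

**(iii) Proof of part 2.** Replace each point mass of this $p_u$ by a smooth density supported within distance $\eta$ of it, keeping the scales in $[1,2]$. As $\eta\to0$, the resulting kernels converge uniformly to $k_u$.

Suppose that, along a sequence $\eta\to0$, each of these kernels has an approximation within $\epsilon$ by $D$ atoms of its support with nonnegative weights. Discard the atoms near $(1,20\mathbf e)$. Each $\psi_{\theta_{\beta i}}$ is nonzero somewhere on $\mathcal M$, because $\det W\ne0$. Hence $\sup_{\mathcal M}\psi_\theta^2$ is bounded below for the remaining atoms when $\eta$ is small. Evaluating on the diagonal $x=y$ then shows that their weights stay bounded.

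A subsequence therefore converges to a $D$-term approximation of $k_u$ within $\epsilon$, using only the $\theta_{\beta i}$. This contradicts (ii), so every sufficiently small $\eta$ gives the required density.

**(iv) Proof of part 3.** The vectors $u$ for which $k_u$ is within $\epsilon$ of a given function form a small set. By (B.5), covering the cube requires at least $2^Ne^{5N/2}\ge e^D$ such sets. ∎
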